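\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bY}{\mathbf{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{When does an independent additive weighted bias identity characterise a law on the half-line?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent additive weighted bias distributions are defined by the Stein identity $\E[a(X)f(X)]=\E[c(X)d(Y)f(X+Y)]$, on the assumption that it has exactly one solution. We study this assumption for $X\ge0$, $Y>0$, $d\ge0$, and continuous nonnegative weights such that $a$ vanishes exactly at the origin, $c(0)>0$, and $a/(1+c)\to\infty$ at infinity. If $V=a/c$ is log-concave near the origin and $V(2x)/V(x)=O(\log(1/x))$, we prove that there is exactly one solution, whatever the law of $Y$. The growth condition is sharp up to the power of the logarithm: for every log-concave $V$ whose doubling ratio exceeds a certain fixed power of $\log(1/x)$, some choice of $d$ and $Y$ gives two mutually singular solutions. Log-concavity cannot be dropped either. Under the conditions for uniqueness and moment conditions on the data, we obtain consistent goodness-of-fit tests and minimum distance estimators for compact families of these distributions.
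\end{abstract}

\section{Introduction}

A characterisation turns a question about a distribution into a question about expectations. Stein's method uses this to compare laws, and goodness-of-fit testing uses it to build statistics that need neither a density nor a distribution function; see \cite{survey,Nik}. Ebner and Swan \cite{ES} proposed to take the characterisation as the definition of the model. Their \emph{independent additive weighted bias distributions} (IAWD) are the laws specified by
\begin{equation}\label{eq:stein}
\E[a(X)f(X)]=\E[c(X)d(Y)f(X+Y)],
\end{equation}
where $f$ is a test function and $Y\sim\nu$ is independent of $X$. The definition requires \eqref{eq:stein} to have exactly one solution. This is left as an assumption on $(a,c,d,\nu)$ in \cite[Remark 1]{ES}, and both the separation property of their discrepancy and the consistency of their tests depend on it.

The classical case is $a(x)=x$, $c=1$, where the nonnegative solutions are the infinitely divisible laws with finite mean. This is Steutel's theorem \cite{Steutel}; see also \cite{AH,AG}. There, and whenever $a$ and $c$ are affine, the identity is a first order differential equation for the Laplace or Fourier transform. Polynomial weights give equations of higher order, and for related Stein operators uniqueness has been established by asymptotic analysis of such equations \cite{AGG}. Pakes, Sapatinas and Fosam \cite{PSF} considered the problem of matching a weighted version of $X$ with $X+Y$. They treated ordinary length biasing and discussed some extensions to other orders. Finally, if $c=1$ and $d(y)\nu(\dd y)$ has a nonincreasing density, then \eqref{eq:stein} is the stationarity equation of a storage process with release rate $a$, see \cite{BRT,HR}. We know of no earlier uniqueness theorem that covers both a nonparametric class of weights and an arbitrary law $\nu$.

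We prove such a theorem for $X\ge0$, $Y>0$ and nonnegative weights. The answer depends on how $V=a/c$ vanishes at the origin. Under the standing assumptions (A1) and (A2) below, and for $V$ log-concave near the origin, we show that
\[
\begin{array}{lcl}
V(2x)/V(x)=O(\log(1/x)) &\Longrightarrow& \text{there is one solution for every }(d,\nu),\\[1mm]
V(2x)/V(x)\ge(\log(1/x))^{p_0} &\Longrightarrow& \text{there are two mutually singular solutions for some }(d,\nu),
\end{array}
\]
where $x\downarrow0$ and $p_0$ is an absolute constant. Without log-concavity, uniqueness can fail even if $V(x)/x$ stays between two positive constants.

The proof uses a Doob transform to turn \eqref{eq:stein} into the equation for the entrance laws of an increasing Markov chain. The main step is a Harnack inequality for this chain whose constants do not depend on $\nu$. We obtain it by cutting a path at a random step and attaching the rest of the path to a new starting point. Deriving uniqueness from a boundary Harnack inequality is a classical strategy in potential theory \cite{Ancona}, and exchanging the ends of paths goes back at least to Karlin and McGregor \cite{KM}. Here the paths need not meet, and log-concavity controls the cost of the displacement.

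Section \ref{sec:class} states the results on existence and uniqueness. Section \ref{sec:disc} applies them to the discrepancy of \cite{ES}, and Section \ref{sec:gof} to testing and estimation. The proofs are in the appendix.

\section{Existence and uniqueness of IAWD distributions}\label{sec:class}

The pair $(d,\nu)$ enters \eqref{eq:stein} only through $\rho(\dd y)=d(y)\nu(\dd y)$. We assume throughout that $\rho$ belongs to the set $\mathcal M$ of nonzero finite positive measures on $(0,\infty)$. We write $|\rho|$ for the total mass and give $\mathcal M$ the topology of weak convergence.

\begin{definition}
A \emph{solution} is a probability law $\mu$ on $[0,\infty)$ such that $X\sim\mu$ satisfies \eqref{eq:stein} for all $f\in C_c^\infty(\R)$. Equivalently,
\begin{equation}\label{eq:meas}
a\mu=(c\mu)*\rho .
\end{equation}
\end{definition}

A solution satisfies \eqref{eq:stein} for every measurable $f$ with $\E|a(X)f(X)|<\infty$. Uniqueness in this sense implies uniqueness on the half-line for the larger class of test functions used in \cite{ES}. We use the following assumptions.
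\begin{enumerate}
\item[(A1)] $a,c:[0,\infty)\to[0,\infty)$ are continuous, $a(0)=0$, $a(x)>0$ for $x>0$, and $c(0)>0$.
\item[(A2)] $a(x)\to\infty$ and $c(x)/a(x)\to0$ as $x\to\infty$.
\item[(A3)] $V=a/c$ is log-concave on some interval $(0,x_0]$.
\item[(A4)] $V(2x)/V(x)=O(\log(1/x))$ as $x\downarrow0$.
\end{enumerate}
For a measure $\mu$ on $[0,\infty)$, let $K\mu=a^{-1}((c\mu)*\rho)$, a measure on $(0,\infty)$.

\begin{theorem}[Characterisation]\label{thm:main}
Assume (A1)--(A4). For every $\rho\in\mathcal M$ there is exactly one solution $\mu_\rho$. It satisfies $\int a\,\dd\mu_\rho<\infty$, and it is the weak limit, as $s\downarrow0$, of the probability measures proportional to $\sum_{n\ge0}K^n\delta_s$.
\end{theorem}

\begin{example}[Admissible weights]
Conditions (A3) and (A4) hold if $V(x)=x^r(\log(1/x))^{\beta}g(x)$ near $0$, where $r>0$, $\beta\in\R$, and $g$ is positive and $C^2$ on a neighbourhood of $0$. In particular they hold for all polynomial or real analytic weights satisfying (A1). They also hold for $V(x)=x^{\log\log(1/x)}$, which vanishes to infinite order.
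\end{example}

\begin{example}[Length bias of any order]
Let $r,\lambda>0$ and let $Y\ge0$ have any law. There is exactly one law of $X\ge0$ with
\[
\E[X^rf(X)]=\lambda\,\E[f(X+Y)].
\]
Indeed, put $x_*=(\lambda\PP(Y=0))^{1/r}$ and $\rho=\lambda\nu|_{(0,\infty)}$. The identity reads $(x^r-x_*^r)\mu=\mu*\rho$, which forces $X\ge x_*$. If $\rho=0$, then $X=x_*$. Otherwise Theorem \ref{thm:main} applies to $X-x_*$, with $a(x)=(x+x_*)^r-x_*^r$ and $c=1$.
\end{example}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $p_0=10^4$.
\begin{enumerate}
\item[(i)] Assume (A1)--(A3), and suppose that $V(2x)/V(x)\ge(\log(1/x))^{p_0}$ for all small $x$. Then for some $\rho\in\mathcal M$ there are two mutually singular solutions.
\item[(ii)] There are a constant $C$, a continuous function $a$ with $x\le a(x)\le Cx$, and $\rho\in\mathcal M$, for which \eqref{eq:meas} with $c=1$ has more than one solution. Here (A1), (A2) and (A4) hold.
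\end{enumerate}
\end{theorem}

Part (i) applies, for instance, if $V(x)=e^{-1/x}$ or $V(x)=e^{-\log^2x}$ near the origin.

\begin{remark}
We have not optimised $p_0$, and we do not determine the critical power of the logarithm. We also do not treat negative increments or signed $d$. The restriction to $X\ge0$ is automatic if $a<0\le c$ on $(-\infty,0)$, since the right side of \eqref{eq:meas} is then a positive measure.
\end{remark}

\section{The discrepancy measure}\label{sec:disc}

Let $\omega$ be strictly positive and integrable on $\R$, and let $\hat\rho(t)=\int e^{ity}\rho(\dd y)$. For a law $\mu$ on $[0,\infty)$ with $\int a\,\dd\mu<\infty$, the discrepancy of \cite{ES} is
\[
T_\omega(\mu,\rho)=\int_\R\Big|\int\big(a(x)-c(x)\hat\rho(t)\big)e^{itx}\mu(\dd x)\Big|^2\omega(t)\,\dd t .
\]
It vanishes exactly when $\mu$ is a solution. In the situation of Theorem \ref{thm:sharp}(i) it therefore fails to distinguish two laws at total variation distance one. In the situation of Theorem \ref{thm:main} it controls convergence.

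\begin{proposition}\label{prop:conv}
Assume (A1)--(A4). Let $\rho_n\to\rho$ in $\mathcal M$, and let $\mu_n$ be laws on $[0,\infty)$ with $\sup_n\int a\,\dd\mu_n<\infty$. If $T_\omega(\mu_n,\rho_n)\to0$, then $\mu_n\to\mu_\rho$ weakly. Moreover, $\rho\mapsto\mu_\rho$ is continuous and injective.
\end{proposition}

\section{Goodness-of-fit tests and minimum distance estimators}\label{sec:gof}

Let $\mathcal R\subset\mathcal M$ be compact; it need not be finite dimensional. Given iid observations $X_1,\dots,X_n\ge0$ with law $\mu$ and empirical law $\hat\mu_n$, we test
\[
H_0:\ \mu\in\{\mu_\rho:\rho\in\mathcal R\}.
\]
Let $M_n=n\min_{\rho\in\mathcal R}T_\omega(\hat\mu_n,\rho)$, and let $\tilde\rho_n$ be a measurable minimiser. Estimators of this kind are suggested in \cite{ES}, where their study is left open. Put
\[
\bar r=\max_{\rho\in\mathcal R}|\rho|,\qquad \hat v_n=\frac{\|\omega\|_1}{n}\sum_{j=1}^n\big(a(X_j)+\bar r\,c(X_j)\big)^2 .
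\]

\begin{theorem}[Consistency]\label{thm:test}
Assume (A1)--(A4) and $\E[a(X_1)^2]<\infty$.
\begin{enumerate}
\item[(i)] If $\mu=\mu_\rho$ with $\rho\in\mathcal R$, then almost surely $\tilde\rho_n\to\rho$ and $\mu_{\tilde\rho_n}\to\mu$ weakly. Also $\limsup_n\PP(M_n>\hat v_n/\alpha)\le\alpha$ for $0<\alpha<1$.
\item[(ii)] If $H_0$ fails, then $M_n/n$ converges almost surely to a positive constant. Hence the test that rejects when $M_n>\hat v_n/\alpha$ is consistent.
\end{enumerate}
\end{theorem}

The plug-in statistic of \cite{ES}, with fixed $a,c$ and any estimator taking values in $\mathcal R$, is at least $M_n$. It therefore also diverges under each of these alternatives.

\appendix

\section{Proofs}

\subsection{Localisation and existence}

\begin{lemma}\label{lem:loc}
Assume (A1) and let $0<\varepsilon\le1$. Every finite measure $\mu^0$ on $[0,\varepsilon]$ has exactly one locally finite extension $\mu$ to $[0,\infty)$ that satisfies \eqref{eq:meas} on $(\varepsilon,\infty)$. It is $\mu=\sum_{n\ge0}K_\varepsilon^n\mu^0$, where $K_\varepsilon=\one_{(\varepsilon,\infty)}K$. If (A2) holds, then $\mu$ is finite and
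\[
\int_{(\varepsilon,\infty)}a\,\dd\mu\le C|\mu|,
\]
where $C$ depends only on $a$, $c$ and an upper bound for $|\rho|$.
\end{lemma}

\begin{proof}
Fix $x>\varepsilon$ and give signed measures on $[0,x]$ the total variation norm with weight $e^{-tz}$. The norm of $K_\varepsilon$ is at most
\[
\frac{\max_{[0,x]}c}{\min_{[\varepsilon,x]}a}\int e^{-ty}\rho(\dd y),
\]
which is less than $1$ for large $t$. This proves the first claim. Under (A2) there are $x_1\ge1$ and $C$ with $|\rho|c\le\frac12a\one_{(x_1,\infty)}+\frac C2\one_{[0,x_1]}$. Integrating \eqref{eq:meas} over $(\varepsilon,x]$ gives $\int_{(\varepsilon,x]}a\,\dd\mu\le C\mu([0,x_1])$. Let $x\to\infty$ and use $a\to\infty$.
\end{proof}

\begin{lemma}\label{lem:ex}
Assume (A1) and (A2). The probability measures $\mu^s\propto\sum_nK^n\delta_s$, $0<s\le1$, are tight, and each of their limit points as $s\downarrow0$ is a solution.
\end{lemma}

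\begin{proof}
By Lemma \ref{lem:loc} with $\varepsilon=s$, these measures are well defined and $\int a\,\dd\mu^s$ is bounded. This gives tightness. They satisfy $a\mu^s=(c\mu^s)*\rho+a(s)\mu^s(\{s\})\delta_s$, and $a(s)\to0$. For $f\in C_c^\infty(\R)$, the functions $af$ and $c\int f(\cdot+y)\rho(\dd y)$ are continuous and compactly supported on $[0,\infty)$, so we may pass to the limit.
\end{proof}

By Lemma \ref{lem:loc}, solutions correspond, up to normalisation, to the nonzero finite measures $\eta=c\mu$ satisfying
\begin{equation}\label{eq:eta}
V\eta=\eta*\rho
\end{equation}
on one fixed small interval $[0,x_0]$.

For the uniqueness proof we normalise this equation. Under (A3), choose $x_0$ so small that $V$ is strictly increasing on $[0,x_0]$ and $V(x_0)<|\rho|$. Choose $t$ with $\int e^{-ty}\rho(\dd y)=V(x_0)$. Equation \eqref{eq:eta} is preserved if both $\eta$ and $\rho$ are multiplied by $e^{-t\,\cdot}$, if $V$ and $\rho$ are divided by $V(x_0)$, and if space is rescaled. We may also change $V$ beyond $x_0$, by Lemma \ref{lem:loc}. In Sections \ref{sec:chain}--\ref{sec:uniq} we therefore assume:
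\begin{quote}
$\rho$ is a probability measure, and $W=\log V$ is concave on $(0,\infty)$, strictly increasing on $(0,1]$ and zero on $[1,\infty)$, with $W(0+)=-\infty$.
\end{quote}
We must show that, under (A4), all locally finite measures $\eta$ satisfying \eqref{eq:eta} on $[0,\infty)$ are multiples of one measure. We write $W'$ for the right derivative.

\subsection{A monotone Markov chain}\label{sec:chain}

Let $\bY=(Y_1,Y_2,\dots)$ be iid with law $\rho$, and let $R_k=Y_1+\dots+Y_k$. For each $x$, the number of $k$ with $R_k\le x$ has all exponential moments, since $\PP(R_k\le x)\le e^{tx}(\int e^{-ty}\rho(\dd y))^k$ for all $t>0$. Hence
\[
G(s)=\E\prod_{k\ge1}\frac1{V(s+R_k)},\qquad s>0,
\]
is finite and continuous. It is nonincreasing, and it is log-convex by H\"older's inequality. The same holds for $u=G/V$, and $G(s)=\int u(s+y)\rho(\dd y)$.

Let $\PP_s$ be the law of $\bY$ reweighted by $G(s)^{-1}\prod_{k\ge1}V(s+R_k)^{-1}$. Under $\PP_s$ the sequence $S_k=s+R_k$ is a Markov chain increasing to infinity. Its step from $z$ has law $u(z+y)\rho(\dd y)/G(z)$. We write
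\[
\tau_b=\min\{k\ge0:S_k\ge b\},\qquad \bY^n=(Y_{n+1},Y_{n+2},\dots),\qquad \Theta_z(\bY)=\sum_{k\ge1}W'(z+R_k).
\]
For $z<z'$ the ratio $u(z'+y)/u(z+y)$ is nondecreasing in $y$, by log-convexity. Coupling the steps through their quantiles gives the following property.
\begin{enumerate}
\item[(M)] The step law is stochastically nondecreasing in the current position, and chains started at $z<z'$ can be coupled so that $S_k\le S_k'$ for all $k$. In particular, under $\PP_z$, both $\tau_b$ and $\Theta_z$ are stochastically nonincreasing in $z$.
\end{enumerate}
For $z<b$, the laws of the step sequence are related by
\begin{equation}\label{eq:RN}
\frac{\dd\PP_b}{\dd\PP_z}=\frac{G(z)}{G(b)}\exp\Big(-\int_z^b\Theta_x\,\dd x\Big).
\end{equation}

\subsection{A Harnack inequality uniform in $\rho$}

Fix $0<s<b<1$ and write $\tau=\tau_b$ and $\kappa(z)=W(b)-W(z)$. For the chain started at $s$ and for $n<\tau$, put $\Delta_n=b-S_n$ and $\kappa_n=\kappa(S_n)$. Define
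\[
\mathcal N=\{n<\tau:(\tau-1-n)\kappa_n\le96\},\qquad D=W(S_\tau+\Delta_{\tau-1})-W(S_\tau).
\]
The set $\mathcal N$ contains $\tau-1$. By concavity,
\begin{equation}\label{eq:D}
0\le D\le\min\big\{\kappa_{\tau-1},\ W(2b)-W(b),\ \Delta_{\tau-1}W'(S_\tau)\big\}.
\end{equation}

\begin{proposition}\label{prop:har}
Let $\gamma=e^{-192}/8$. There is an event $F$ with $\PP_s(F)\ge3/8$ such that, for every measurable $\Phi\ge0$,
\[
\E_b[\Phi(\bY)]\ge\gamma\,\E_s\Big[\one_F\,e^{-D}\min_{n\in\mathcal N}\Phi(\bY^n)\Big].
\]
\end{proposition}

Let $m$ be a median of $\Theta_b$ under $\PP_b$. For $z<b$ put
\[
I_z=\int_z^b(\Theta_x-m)\,\dd x,\qquad \ell(z)=\frac{G(b)}{G(z)}e^{(b-z)m}.
\]
Then \eqref{eq:RN} reads
\begin{equation}\label{eq:cm}
\E_z[\Phi e^{-I_z}]=\ell(z)\,\E_b[\Phi].
\end{equation}
We will apply this at the points $z=S_n$ and sum over $n$ with suitable weights. The first lemma below bounds the resulting sum from above. The second shows that enough weight falls on $\mathcal N$.

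\begin{lemma}\label{lem:up}
We have $\ell\le2$ and $\E_s\sum_{n<\tau}(1-e^{-\kappa_n})\ell(S_n)\le2$.
\end{lemma}

\begin{proof}
Taking $\Phi=\one\{\Theta_b\ge m\}$ in \eqref{eq:cm} gives
\[
\ell(z)\le2\,\E_z[\one\{\Theta_b\ge m\}e^{-I_z}].
\]
Since $\Theta_x$ is nonincreasing in $x$, we have $I_z\ge0$ on this event, so $\ell\le2$. By the Markov property, the second claim follows from the pathwise bound
\begin{equation}\label{eq:path}
\sum_{n\in\mathcal C}(1-e^{-\kappa_n})\exp(-I_{S_n}(\bY^n))\le1,\qquad \mathcal C=\{n<\tau:\Theta_b(\bY^n)\ge m\}.
\end{equation}
To prove it, note that
\begin{equation}\label{eq:In}
I_{S_n}(\bY^n)=\int_0^{\Delta_n}\Big(\sum_{k>n}W'(S_k+t)-m\Big)\dd t .
\end{equation}
Fix $n\in\mathcal C$ and $0<t<\Delta_n$. Let $j\ge n$ be the largest element of $\mathcal C$ with $\Delta_j>t$. Then
\[
\sum_{k>j}W'(S_k+t)\ge\sum_{k>j}W'(S_k+\Delta_j)=\Theta_b(\bY^j)\ge m.
\]
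The integrand in \eqref{eq:In} is therefore at least $\sum_{k\in\mathcal C,\,k>n}W'(S_k+t)\one\{t<\Delta_k\}$. Integration gives $I_{S_n}(\bY^n)\ge\sum_{k\in\mathcal C,\,k>n}\kappa_k$. With this bound the sum in \eqref{eq:path} telescopes, and it is at most $1$.
\end{proof}

\begin{lemma}\label{lem:low}
There is a stopping time $\sigma$, possibly infinite, such that the weights $p_n=1-e^{-\kappa_n}+\one\{n=\sigma\}$ satisfy
\[
\PP_s\Big(\sum_{n\in\mathcal N}p_n\ge\frac12\Big)\ge\frac34 .
\]
\end{lemma}

\begin{proof}
By (M) and the Markov property, for integers $t,t'\ge0$,
\begin{equation}\label{eq:nbu}
\PP_z(\tau>t+t')\le\PP_z(\tau>t)\,\PP_z(\tau>t').
\end{equation}
Let
\[
Z=\{z\in(0,b):\PP_z(\tau\le32/\kappa(z))\ge1/2\},\qquad Z^c=(0,b)\setminus Z.
\]
By (M), and since $\kappa$ decreases from $\infty$ to $0$, both sets are nonempty intervals and $Z$ lies to the right of $Z^c$. Hence $\kappa_*=\inf_{Z^c}\kappa$ is positive. Let $\sigma$ be the entrance time into $Z$. By \eqref{eq:nbu}, $\PP_z(\tau>96/\kappa(z))\le1/8$ for $z\in Z$. Thus
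\begin{equation}\label{eq:bad1}
\PP_s(\sigma<\infty,\ \sigma\notin\mathcal N)\le1/8 .
\end{equation}

Now let $z\in Z^c$. For an integer $1\le t\le32/\kappa(z)$, put $k=\lfloor32/(t\kappa(z))\rfloor$. Then \eqref{eq:nbu} gives $\PP_z(\tau>t)^k\ge1/2$, and so
\[
\PP_z(\tau\le t)\le(\log2)/k\le t\kappa(z)/16.
\]
The bound $\PP_z(\tau\le t)\le t\kappa(z)/16$ extends at once to all real $t>0$. By (M) we may replace $z$ on its right side by any larger point of $Z^c$. Hence $\PP_z(\tau\le t)\le t\kappa_*/16$ throughout $Z^c$.

For $i\ge0$ let $k_i=2^i\kappa_*$, and let $\sigma_i$ be the entrance time into the interval $Z_i=\{z\in Z^c:k_i\le\kappa(z)<2k_i\}$. Then
\begin{equation}\label{eq:bad2}
\sum_{i\ge0}\PP_s(\sigma_i<\infty,\ \tau-\sigma_i\le1/k_i)\le\sum_{i\ge0}2^{-i}/16=1/8 .
\end{equation}
Suppose that none of the events in \eqref{eq:bad1} and \eqref{eq:bad2} occurs. If $\sigma<\infty$, then $\sigma\in\mathcal N$ contributes weight at least $1$. Otherwise $S_{\tau-1}\in Z_i$ for some $i$, and the last $N=\lfloor1/k_i\rfloor+1$ points before time $\tau$ all lie in $Z_i$. Their indices satisfy $(\tau-1-n)\kappa_n\le2$, so they belong to $\mathcal N$. Their total weight is at least $N(1-e^{-k_i})\ge1-e^{-Nk_i}>1/2$.
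\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:har}]
Let $F$ be the intersection of the event in Lemma \ref{lem:low} with $\{\Theta_{S_\tau}(\bY^\tau)\le m\}$. The first event is determined at time $\tau$. Since $S_\tau\ge b$, the second has conditional probability at least $1/2$ by (M). So $\PP_s(F)\ge3/8$.

On $F$, the terms with $k>\tau$ in \eqref{eq:In} sum to at most $m$. Hence
\[
I_{S_n}(\bY^n)\le\sum_{n<k\le\tau}\big(W(S_k+\Delta_n)-W(S_k)\big).
\]
For $n=\tau-1$ the right side is $D$. For any other $n\in\mathcal N$, concavity bounds it by $(\tau-n)\kappa_n\le192$. The weight $p_n$ and the event $\{n<\tau\}$ are determined at time $n$. Therefore Lemma \ref{lem:up}, \eqref{eq:cm} and the Markov property give
\begin{align*}
4\,\E_b[\Phi]&\ge\E_s\sum_{n<\tau}p_n\ell(S_n)\,\E_b[\Phi]
=\E_s\sum_{n<\tau}p_n\Phi(\bY^n)e^{-I_{S_n}(\bY^n)}\\
&\ge\tfrac12e^{-192}\,\E_s\Big[\one_Fe^{-D}\min_{n\in\mathcal N}\Phi(\bY^n)\Big].\qedhere
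\end{align*}
\end{proof}

\subsection{Harmonic functions at the origin}

For $f\in C_c(0,\infty)$ let $H_f(s)=\E_s\sum_{k\ge0}f(S_k)$. This function is continuous on $(0,\infty)$ by dominated convergence, and it vanishes for large $s$. Choose $r_0<1/2$ with $f=0$ on $(0,2r_0]$. Then $H_f(S_k)$, stopped at $\tau_{2r_0}$, is a martingale. By optional stopping, $H_f$ is bounded on $(0,\infty)$.

\begin{proposition}\label{prop:liou}
If (A4) holds and $G(0+)=\infty$, then $H_f(0+)$ exists.
\end{proposition}

\begin{proof}
Suppose not. Then an affine function $H$ of $H_f$ has lower limit $0$ and upper limit $1$ at the origin. It has the same martingale property and is uniformly continuous on each $[r,\infty)$, $r>0$. Let $B=1+\sup|H|$. Every argument below also applies to $1-H$.

Write $L(x)=\log(1/x)$. By (A4), \eqref{eq:D} and the inequality $xW'(x)\le2(W(x)-W(x/2))$, there is a constant $C$ such that, for small $b$,
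\begin{equation}\label{eq:A4}
e^{-D}\ge\frac1{CL(b)},\qquad \sup_{x\ge b}xW'(x)\le L(b).
\end{equation}

\emph{Step 1: a maximal inequality.} Let $z<r<r_1$. Conditioning on the last point before $\tau_r$ gives
\[
\PP_z(S_{\tau_r}\ge r_1)\le\frac{u(r_1)}{\int_{y\ge r}u(r+y)\rho(\dd y)}.
\]
As $r\downarrow0$ the denominator tends to $G(0+)=\infty$. For a stopping time $\varsigma\le\tau_r$ we have $\E_z[H(S_\varsigma)^-]\le\sup_{(0,r_1)}H^-+B\,\PP_z(S_{\tau_r}\ge r_1)$, and the supremum tends to $0$ with $r_1$. Optional stopping now gives a function $\epsilon(r)$, tending to $0$ as $r\downarrow0$, such that
\begin{equation}\label{eq:max}
\PP_z\Big(\max_{k\le\tau_r}H(S_k)\ge t\Big)\le\frac{H(z)+\epsilon(r)}t,\qquad z<r\le2r_0,\ t>0.
\end{equation}
Put $\lambda=\gamma e^{-96}/64$, and fix $r<r_0$ with $\epsilon(r),\epsilon(2r)\le\lambda^2$. Call $z$ \emph{low} if $H(z)\le\lambda$ and \emph{high} if $H(z)\ge1-\lambda$.

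\emph{Step 2: crossing a low point.} Let $b$ be a small low point, and let $s<b$ satisfy $H(s)\ge1-\lambda^2$. Let $A$ be the event that $S_k$ is high for all $k\le\tau_r$. By \eqref{eq:max} for $1-H$, we have $\PP_s(A^c)\le2\lambda\le1/16$.

For $z\in[b,r]$, let $\Phi_z(\bY)$ be the indicator that the path $(b+R_k)$ meets $\{H\ge1/2\}$ no later than it enters $[2z,\infty)$. Suppose that
\begin{equation}\label{eq:shift}
|H(x+\delta)-H(x)|\le1/4\quad\text{for all }x\ge z,\ 0\le\delta\le b.
\end{equation}
Then on $A$ we have $\Phi_z(\bY^n)=1$ for all $n<\tau_b$. Indeed, the path from $b$ with steps $\bY^n$ is $(S_k+\Delta_n)_{k\ge n}$. It stays below $2z$ for $k<\tau_z$, and $H(S_{\tau_z}+\Delta_n)\ge1/2$.

For small $b$, \eqref{eq:shift} holds with $z=r$. Also $\E_b[\Phi_r]\le4\lambda$ by \eqref{eq:max}. Proposition \ref{prop:har} gives $\PP_s(A\cap F\cap\{D\le96\})\le1/16$, and therefore
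\[
\PP_s(A\cap F\cap\{D>96\})\ge1/4 .
\]
On $\{D>96\}$, \eqref{eq:D} shows that $\mathcal N=\{\tau_b-1\}$. Together with \eqref{eq:A4}, it also gives $S_{\tau_b}\le\Delta_{\tau_b-1}L(b)$. Hence $S_{\tau_b}\le bL(b)$ and $Y_{\tau_b}\ge b/L(b)$ on this event. In particular,
\begin{equation}\label{eq:land}
\PP_s\big(S_{\tau_b}\text{ is high and at most }bL(b)\big)\ge1/4 .
\end{equation}
Applying Proposition \ref{prop:har} again, with $\Phi=\one\{Y_1\ge b/L(b)\}$, we get
\begin{equation}\label{eq:step}
\PP_b\big(Y_1\ge b/L(b)\big)\ge\frac\gamma{4CL(b)}\ge L(b)^{-2}.
\end{equation}
By symmetry, \eqref{eq:step} also holds for small high $b$. So does \eqref{eq:land}, with ``low'' in place of ``high'' and with $H(s)\le\lambda^2$.

\emph{Step 3: leaving the low set at a nearby scale.} Let $\theta(z)=\E_z[\Theta_z]$, which is nonincreasing by (M). Let $b$ be a small low or high point, and put $L=L(b)$ and $h=b/L$. By \eqref{eq:step} and (M), the chain from $b$ makes on average at most $L^2$ visits to each interval $[b+ih,b+(i+1)h)$. Using \eqref{eq:A4},
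\[
\theta(b)\le L^2\Big(W'(b)+\frac1h\int_b^1W'(x)\,\dd x\Big)\le\frac{2L^5}b .
\]
For small $z$, let $b$ be the largest point of $(0,z]$ that is low or high. By \eqref{eq:land} there is a point of the opposite kind in $(b,bL(b)]$, and it must exceed $z$. Thus $z<bL(b)\le zL(z)$, which implies $L(b)\le2L(z)$. If the new point is low, we apply \eqref{eq:land} once more. We conclude that, for all small $z$,
\begin{equation}\label{eq:theta}
\theta(z)\le L(z)^7/z,\qquad\text{and }[z,zL(z)^2]\text{ contains a high point.}
\end{equation}

By \eqref{eq:RN} and the monotonicity of $G$, we have $\dd\PP_{x+\delta}/\dd\PP_x\ge1-\delta\Theta_x$. These two laws are therefore within $\delta\theta(x)$ in total variation. Apply optional stopping under both of them at the first $k$ with $x+R_k\ge r_0$. By uniform continuity on $[r_0,\infty)$,
\[
|H(x+\delta)-H(x)|\le2B\delta\theta(x)+o(1)\qquad(\delta\downarrow0),
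\]
where the last term is uniform in $x$. By \eqref{eq:theta}, condition \eqref{eq:shift} thus holds with $z=bL(b)^8$ when $b$ is small. Proposition \ref{prop:har} with $\Phi=\Phi_z$ now gives, for every small low $b$,
\begin{equation}\label{eq:flip}
\PP_b\big(H(S_k)\ge1/2\text{ for some }k\le\tau_{2bL(b)^8}\big)\ge\frac\gamma{4CL(b)} .
\end{equation}

\emph{Step 4: counting upcrossings.} Let $z_j=j^{-12j}$ and $L_j=L(z_j)=12j\log j$. Fix $j_0$ so large that the preceding estimates apply below $z_{j_0-1}<r$, and that $2z_jL_j^{11}\le z_{j-1}$ for $j\ge j_0$. Start the chain at a point $s$ with $H(s)\le\lambda^2$, and let $j\ge j_0$ satisfy $z_j>s$.

By \eqref{eq:theta} there is a high point in $[z_j,z_jL_j^2]$. By the symmetric form of \eqref{eq:land}, with probability at least $1/4$ the chain passes it by landing at a low point of $[z_j,z_jL_j^3]$. By \eqref{eq:flip}, the sequence $H(S_k)$ therefore makes an upcrossing of $[\lambda,1/2]$ between times $\tau_{z_j}$ and $\tau_{z_{j-1}}$ with probability at least $\gamma/(16CL_j)$.

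These time intervals share only endpoints. Doob's upcrossing inequality for the bounded martingale $H(S_{k\wedge\tau_r})$ bounds the sum of these probabilities uniformly in $s$. Since $s$ can be arbitrarily small, $\sum_{j\ge j_0}1/(j\log j)<\infty$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:uniq}

Let $\eta$ be a locally finite measure satisfying \eqref{eq:eta}. Let $P$ be the transition kernel of the chain, and put
\[
\pi=G\eta\ \text{ on }(0,\infty),\qquad \xi_x=\one_{(x,\infty)}\,u\,(\eta|_{[0,x]}*\rho),\quad x>0 .
\]
Each $\xi_x$ is finite. Multiplying \eqref{eq:eta} by $u$ gives $\pi|_{(x,\infty)}=\xi_x+\pi|_{(x,\infty)}P$. We iterate this identity. The remainder tends to zero on compact sets, because the chain increases to infinity. Hence, for $f\in C_c(0,\infty)$ and small $x$,
\begin{equation}\label{eq:rep}
\int f\,\dd\pi=\int H_f\,\dd\xi_x .
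\end{equation}
For $x<x'$ we have $\xi_{x'}+\pi|_{(x,x']}=\xi_x+\pi|_{(x,x']}P$. Thus $J=|\xi_x|$ does not depend on $x$.

Suppose first that $G(0+)=\int u\,\dd\rho$ is finite. The part of $\xi_x$ coming from $\eta|_{(0,x]}$ has mass at most $G(0+)\eta((0,x])$, which tends to $0$. So \eqref{eq:rep} gives $\int f\,\dd\pi=\eta(\{0\})\int H_fu\,\dd\rho$. Hence $\eta$ is $\eta(\{0\})$ times a fixed measure.

Suppose now that $G(0+)=\infty$. Since $J\ge\eta(\{0\})\int_{(x,\infty)}u\,\dd\rho$ for all $x$, we have $\eta(\{0\})=0$. For each $r>0$ it follows that $\xi_x([r,\infty))\le u(r)\eta([0,x])\to0$. By \eqref{eq:rep} and Proposition \ref{prop:liou}, $\int f\,\dd\pi=JH_f(0+)$. Hence $\eta$ is $J$ times a fixed measure.

This proves uniqueness. Existence, the moment bound and the convergence of $\mu^s$ follow from Lemmas \ref{lem:loc} and \ref{lem:ex}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

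Both constructions use two interlaced sequences $(x_{2j})$ and $(x_{2j+1})$ tending to zero, and a measure $\rho$ carried by the differences $x_j-x_{j+2}$.

\begin{proof}[Proof of (i)]
By Lemma \ref{lem:loc} it suffices to solve \eqref{eq:eta} near the origin. After rescaling, we may assume that $W=\log V$ is concave and nondecreasing, and zero on $[1,\infty)$. We write $K\eta=(\eta*\rho)/V$.

\emph{Choice of scales.} Put $v_n=W'(2^{-n})$ and $e_n=2^n\log n$. Since $xW'(x)\ge W(2x)-W(x)$, for large $n$ we have $v_n\ge5000e_n$. Also $e_{n+1}\le3e_n$. We choose integers $n_j$, with $n_1\ge21$ large, such that
\begin{equation}\label{eq:nj}
n_{j+1}\ge n_j+3,\qquad v_{n_{j+1}-1}\ge2v_{n_j},\qquad v_{n_j-1}\ge16e_{n_{j+1}} .
\end{equation}
To do so, call $n$ admissible if $v_n\le2v_{n-1}$ or $v_{n+1}\ge2v_n$. Of two consecutive integers, at least one is admissible. Given a large admissible $n=n_j$, let $N$ be the largest integer with $16e_N\le v_{n-1}$. Then $N\ge n+4$, as $16\cdot3^5<5000$. Take an admissible $n_{j+1}\in\{N-1,N\}$. The first and third conditions in \eqref{eq:nj} hold, and the second is clear if $v_{n+1}\ge2v_n$. Otherwise it follows from $v_{N-2}\ge\frac{5000}{27}e_{N+1}\ge4v_{n-1}\ge2v_n$.

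Let $t_j=2^{-n_j}$. Choose $x_j\in[\frac54t_j,\frac32t_j]$ linearly independent over $\mathbb Q$. For $j\ge1$ set
\[
y_j=x_j-x_{j+2},\qquad b_{j-1}=t_{j+1}/2,\qquad B_j=[b_j,b_{j-1}),\qquad C_j=[t_j,2t_j].
\]
Then $C_{j+2}\subset B_j$ and $y_j+(0,t_{j+1}]\subset C_j$.

\emph{Choice of $\rho$.} We define $\rho=\sum_jr_j\delta_{y_j}$ together with a convex nonincreasing function $\psi$. Start with $\psi=0$ on $[b_0,\infty)$. Given $\psi$ on $[b_{j-1},\infty)$, put
\[
h_j(x)=\log r_j+\psi(x+y_j)-W(x+y_j),\qquad x>0,
\]
choose $r_j$ so that $h_j(b_{j-1})=\psi(b_{j-1})$, and set $\psi=h_j$ on $B_j$. Inductively, $h_j$ is convex and nonincreasing, and
\[
h_j'(x)-h_{j+1}'(x)\ge W'(x+y_{j+1})-W'(x+y_j)\ge0 .
\]
So each extension preserves the convexity of $\psi$. For $x\le t_{j+2}$, \eqref{eq:nj} bounds this difference below by $v_{n_{j+1}-1}-v_{n_j}\ge8(\log n_{j+2})/t_{j+2}$. Thus $h_j-h_{j+1}$ is nondecreasing, vanishes at $b_j$, and satisfies
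\begin{equation}\label{eq:gap}
|h_j(x)-h_{j+1}(x)|\ge2\log n_{j+2}\quad\text{for }x\notin(b_j/2,3b_j/2).
\end{equation}
The exceptional intervals in \eqref{eq:gap} are pairwise disjoint and meet none of the $C_i$.

\emph{Bounding the total weight.} Give the step from $x$ to $x+y_i$ the weight
\[
q_i(x)=e^{h_i(x)-\psi(x)}=\frac{r_i\,e^{\psi(x+y_i)-\psi(x)}}{V(x+y_i)},
\]
and give a path the product of the weights of its steps. Let $x\in B_j$. Then $q_j(x)=1$, and $q_i(x)$ does not increase as $i$ moves away from $j$. By \eqref{eq:gap}, apart from $i=j$ and at most one neighbouring index, the weights sum to at most $4n_j^{-2}$. Each excepted step $y_i$ lands in $C_i$, and for $x\in C_{j+2}$ only $i=j$ is excepted. Since $q_i(x)\ge r_ie^{-\psi(x)}$, we see in particular that $\rho$ is finite.

Define $g=1$ on $[b_0,\infty)$, $g=1+20\sum_{i\le j}n_i^{-2}\le2$ on $C_{j+2}$ for $j\ge1$, and $g=5$ elsewhere. The preceding bounds give
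\[
\sum_iq_i(x)g(x+y_i)\le g(x),\qquad 0<x<b_0 .
\]
Hence the paths from $x_j$, $j\ge3$, that end on first entering $[b_0,\infty)$ have total weight at most $2$.

Let $\eta_j=e^{-\psi(x_j)}\sum_nK^n\delta_{x_j}$. Appending the step $y_1$ to a path ending below $b_0$ gives one of the paths just counted. Its weight is at least $r_1$ times the contribution of the original path to $\eta_j$. Therefore $\eta_j([0,b_0))\le2/r_1$.

\emph{The two solutions.} Since $q_j(x_{j+2})=1$, we have $\eta_{j+2}\ge\eta_j$. Also $\eta_j$ satisfies \eqref{eq:eta} except at $x_j$. The increasing limits along even and along odd $j$ are thus finite measures satisfying \eqref{eq:eta} on $[0,b_0)$, and they charge every neighbourhood of $0$. They are carried by $x_2+\Gamma$ and $x_1+\Gamma$ respectively, where $\Gamma$ is the group generated by the $y_j$. These cosets are disjoint by linear independence, and the extension in Lemma \ref{lem:loc} preserves them.
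\end{proof}

\begin{proof}[Proof of (ii)]
Choose $x_j\in[2^{-j},1.01\cdot2^{-j}]$, $j\ge1$, linearly independent over $\mathbb Q$. Put $y_j=x_j-x_{j+2}$ and $\rho=16\sum_jy_j\delta_{y_j}$. Fix $B\ge1$ and integers $N_i\ge1$ such that
\[
\sup_{x>0}\sum_j\frac{16xy_j}{(x+y_j)^2}\le B,\qquad \sum_i(1+2B)^i4^{-N_i}\le\frac1{100B}.
\]
Consider the sums of one element of $\{0\}\cup\{x_k:k-i\text{ odd}\}$ and $N_i$ elements of $\{0\}\cup\{y_j:j\ge1\}$. They form a compact set. It does not contain $x_i$, because in each such sum the coefficients of the $x_k$ with $k-i$ even add up to zero. Choose $\varepsilon_i>0$ smaller than half the distance from $x_i$ to this set, with $\varepsilon_i\le2^{-i}/1000$ and $\varepsilon_{i+1}\le\varepsilon_i/2$. Let $U_i=[x_i-\varepsilon_i,x_i+\varepsilon_i]$, with middle half $U_i'$. Any path with steps in $\{y_j\}$ from $U_k$ to $U_i$, where $k>i$ and $k-i$ is odd, then has more than $N_i$ steps.

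Take $a$ continuous with $x\le a(x)\le4Bx$, equal to $x$ on each $U_i'$ and to $4Bx$ outside $U=\bigcup_iU_i$. Give the step from $x$ to $x+y_j$ the weight $16xy_j/((x+y_j)a(x+y_j))$. These weights have the following properties.
\begin{itemize}
\item All steps from a point weigh at most $B$ in total, and those landing outside $U$ at most $1/4$.
\item From a point of $U_i$, the steps staying in $U_i$ weigh at most $1/4$ in total.
\item From $U_{i+2}$, the step $y_i$ lands in $U_i'$ and weighs at least $2$.
\end{itemize}

Start at $s=x_j$, with $j\ge4$ even. Let $Q$ assign to each point the total weight of the paths from $s$ ending there. Then $Q=(s/x)\sum_nK^n\delta_s$, which is finite by Lemma \ref{lem:loc}. Put $m_i=Q(U_i)$, so that $m_i=0$ for $i>j$. For $i<j$, decompose a path at its first entry into $U_i$ and at its last earlier visit to $U$. This gives
\begin{equation}\label{eq:mi}
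m_i\le2B\Big(\sum_{k>i,\ k-i\text{ even}}m_k+4^{-N_i}\sum_{k>i,\ k-i\text{ odd}}m_k\Big).
\end{equation}
Let $\Sigma_{\rm e}$ and $\Sigma_{\rm o}$ be the sums of the $m_k$ over even and over odd $k$. Downward induction over odd $i$ in \eqref{eq:mi} yields $\Sigma_{\rm o}\le\Sigma_{\rm e}/(100B)$. Put $m'=Q(U_2')$. The third property gives $m'\ge2m_4\ge\Sigma_{\rm e}-m_2$ and $m'\ge1$, while \eqref{eq:mi} gives $m_2\le2B(m'+\Sigma_{\rm o})$. It follows that $\Sigma_{\rm e}\le4Bm'$. Hence
\[
Q(U_1)\le m'/25,\qquad |Q|\le\tfrac43(\Sigma_{\rm e}+\Sigma_{\rm o})\le6Bm'.
\]
As $j\to\infty$, the measures $xQ(\dd x)/m'$ therefore have a vague limit point $\mu$. It satisfies \eqref{eq:meas}, as in Lemma \ref{lem:ex}, and it is finite by Lemma \ref{lem:loc}. Moreover
\[
\int_{U_2'}x^{-1}\mu(\dd x)\ge1,\qquad \int_{U_1'}x^{-1}\mu(\dd x)\le1/25 .
\]
Starting from odd $j$ gives a measure with $U_1'$ and $U_2'$ interchanged. After normalisation, these are two distinct solutions.
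\end{proof}

\subsection{Proofs for Sections \ref{sec:disc} and \ref{sec:gof}}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Since $c\le C(1+a)$, the signed measures $\zeta_n=a\mu_n-(c\mu_n)*\rho_n$ have bounded total variation. Their Fourier transforms tend to zero in $L^2(\omega)$. The laws $\mu_n$ are tight. So every subsequence has a further subsequence along which $\mu_n\to\mu$ weakly and $\hat\zeta_n\to0$ almost everywhere.

Let $f\in C_c^\infty(\R)$. Fourier inversion and dominated convergence give $\int f\,\dd\zeta_n\to0$. The functions $\int f(\cdot+y)\rho_n(\dd y)$ are equicontinuous and have a common compact support in $[0,\infty)$, so they converge uniformly there. Hence $\mu$ is a solution for $\rho$, and $\mu=\mu_\rho$ by Theorem \ref{thm:main}.

Taking $\mu_n=\mu_{\rho_n}$ and using the bound in Lemma \ref{lem:loc} proves continuity. Finally, the Laplace transform of $\rho$ is the quotient of those of $a\mu_\rho$ and $c\mu_\rho\neq0$. This proves injectivity.
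\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
The map $\rho\mapsto T_\omega(\mu,\rho)$ is continuous by dominated convergence. Apply the strong law of large numbers in $L^2(\omega)$ to the functions $t\mapsto a(X_j)e^{itX_j}$ and $t\mapsto c(X_j)e^{itX_j}$. Since $|\hat\rho|\le\bar r$, it follows that almost surely $T_\omega(\hat\mu_n,\cdot)\to T_\omega(\mu,\cdot)$ uniformly on $\mathcal R$.

If $H_0$ fails, the limit has no zero on $\mathcal R$, by Theorem \ref{thm:main}. Its minimum is then positive. Since $\hat v_n$ converges almost surely to $v=\E\hat v_1\in(0,\infty)$, this proves (ii).

If $\mu=\mu_\rho$, then $\rho$ is the only zero of the limit, by injectivity. Hence $\tilde\rho_n\to\rho$, and $\mu_{\tilde\rho_n}\to\mu$ by Proposition \ref{prop:conv}. The variables $(a(X_j)-c(X_j)\hat\rho(t))e^{itX_j}$ are centred, so
\[
\E M_n\le\int\E|a(X_1)-c(X_1)\hat\rho(t)|^2\omega(t)\,\dd t\le v .
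\]
Markov's inequality and $\hat v_n\to v$ complete the proof of (i).
\end{proof}

\end{document}
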